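\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\nn}{\mathsf{n}}

\title{Langevin-Simulated Annealing algorithms with multiplicative noise: critical step size and exact rate in total variation}
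\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Langevin-Simulated Annealing equation for a potential $V:\R^d\to\R$, with position-dependent noise and schedule $a(t)=A\log^{-1/2}(t+e)$, and its Euler scheme with steps $\gamma_n$ and stochastic gradients. Bras and Pag\`es bounded the total variation distance to the current Gibbs measure for large $A$ and square-summable steps, with a discretization error $t^{C/A^2}\gamma^{r/(2r+1)}$. We prove that, for every $A$ above the classical threshold, this error is $O(\gamma\log^2t)$ if $V$ is a Morse function, whatever the heights of the barriers and the number of global minima. Degenerate critical points only change the power of the logarithm. Thus the algorithm converges as soon as $\gamma_n\log^2(\gamma_1+\dots+\gamma_n)\to0$ when the gradient noise has an exponential moment, and we show on a double well that this condition is also necessary. For a unique minimizer and shallow local wells we compute an equivalent of the distance, with its constant, for the diffusion and for the scheme.
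\end{abstract}

\noindent\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35, 60J60

\section{Introduction}

A standard way to minimize a non-convex potential $V$ is to perturb its gradient descent by a Gaussian noise whose level slowly decreases. With a preconditioner $\sigma:\R^d\to\mathcal{M}_d(\R)$, this gives the Langevin-Simulated Annealing equation
\begin{equation}\label{eq:Y}
dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad b_a:=-D\nabla V+\frac{a^2}{2}\Upsilon,\qquad a(t):=\frac{A}{\sqrt{\log(t+e)}},
\end{equation}
where $D:=\sigma\sigma^\top$ and $\Upsilon_i:=\sum_j\partial_jD_{ij}$. For frozen $a$, the invariant law is the Gibbs measure $\nu_a\propto e^{-2V/a^2}dx$, which concentrates on the global minima as $a\to0$. In practice one runs the Euler-Maruyama scheme $\bar Y$ of \eqref{eq:Y} with steps $\gamma_n$ and noisy gradients. We write $\Gamma_n:=\gamma_1+\dots+\gamma_n$ and $N(t):=\max\{n:\Gamma_n\le t\}$.

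After treating the Wasserstein distance in \cite{BP1}, Bras and Pag\`es proved in \cite[Theorem 2.1]{BP2} that for $\alpha<1$, $A$ large enough, $\sigma\in\cC_b^{2r}$, $\sum\gamma_n^2<\infty$ and a fixed starting point,
\begin{equation}\label{eq:BP}
\dtv(Y_t,\nu_{a(t)})\le t^{-\alpha+o(1)},\qquad \dtv(\bar Y_t,\nu_{a(t)})\le t^{-\alpha+o(1)}+t^{C/A^2+o(1)}\gamma_{N(Ct)}^{r/(2r+1)}.
\end{equation}

Our aim is to find the true size of the last term, and hence the largest admissible steps. We replace this term by $\gamma_{N(t/2)}\log^pt$, with $p=2$ for Morse potentials, and we drop square-summability (Theorem \ref{thm:main}). The order in the step goes from less than $1/2$ to $1$, and the factor $t^{C/A^2}$ disappears. The bound $\gamma\log^2t$ is attained, and the condition $\gamma_n\log^2\Gamma_n\to0$ cannot be weakened (Theorem \ref{thm:lower}). Informally, the gradient noise raises the temperature locally by $O(\gamma)$. This changes the inverse temperature by $O(\gamma\log^2t)$, and the weights of the global minima change accordingly. For a unique minimizer and shallow wells, we obtain exact asymptotics (Theorem \ref{thm:exact}). In particular $\dtv(Y_t,\nu_{a(t)})\sim c/(t\log t)$, with an explicit $c$ independent of $A$.

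\medskip

For constant $\sigma$, the threshold on $A$ goes back to \cite{CHS,HKS,Miclo}. Gelfand and Mitter \cite{GM} proved weak convergence of the algorithm, and Pelletier \cite{Pelletier} studied weak convergence rates. Tang and Zhou \cite{TZ} obtained polynomial bounds through the relative entropy, with an exponent at most $1/2$ and under the condition $\gamma_n\Gamma_n\to0$. The recent results for kinetic and third-order dynamics also use steps decaying like a power of $\Gamma_n$, see \cite[Table 1]{WZ}. At fixed temperature, Pag\`es and Panloup \cite{PP} reach every order below $1$ in total variation with multiplicative noise, and the first-order bias due to stochastic gradients is studied in \cite{VZT}. The constants in such estimates depend on the relaxation time, which here is a power of $t$. To our knowledge, neither the critical step size nor an equivalent of the total variation distance appears in the literature, even for constant $\sigma$.

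\medskip

As in \cite{TT,PP,BP1,BP2}, we use a domino decomposition, and as in \cite{BP1,BP2} we compare with a diffusion at frozen temperature. However, we do not bound the derivatives of its semigroup $P_s$ in supremum norm. Once integrated in time they are indeed very large, but only in regions that the process rarely visits. We show that the probability current $\nabla P_sf\,d\nu_a$ has a total mass over space and time which does not feel the barriers (Theorem \ref{thm:current}). This estimate holds for $f$ normalized in $L^1$. By a bootstrap, it therefore also shows that the scheme visits those regions no more often than $\nu_a$ does (Proposition \ref{prop:density}). The estimate on the current uses test functions in the manner of Boccardo and Gallou\"et \cite{BG} for equations with $L^1$ data. For finite Markov chains, a comparable insensitivity to the spectral gap is known from entrywise perturbation theory \cite{OC,TKW}.

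Section \ref{sec:main} contains the setting and the results. Section \ref{sec:small} deals with small time and Section \ref{sec:frozen} with the frozen diffusion. The three theorems are proved in Sections \ref{sec:conv}, \ref{sec:exact} and \ref{sec:lower}. Two estimates of a classical nature are proved in the Appendix.

\bigskip

\textsc{Notations}

We write $\B(x,R)$ for closed balls and $B:B':=\tr(B^\top B')$ for matrices. The norm $\|g\|_{\cC^j}$ is the sum of the supremum norms of the derivatives of $g$ of orders $0$ to $j$, and $\cC^j_b$ is the space where it is finite. We set $\dtv(\pi,\pi'):=\sup_{|f|\le1}|\pi(f)-\pi'(f)|$, and identify a random vector with its law and a measure with its density. The positive constants $C,c$ vary from one occurrence to the next. They may depend on $d,V,\sigma,A,\alpha$, the noise and the step sequence, but not on the time or the starting point.

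\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}\label{subsec:ass}

We assume throughout that, for some $\ul\sigma_0,\alpha_0>0$,
\begin{align}
&V\in\cC^3,\qquad \min V=0,\qquad \|\nabla^2V\|_\infty<\infty,\tag{$\mathcal{H}_V$}\\
&\sigma\in\cC^3\cap\cC^2_b,\qquad D\ge\ul\sigma_0^2I_d,\qquad D\nabla V\text{ is Lipschitz-continuous},\tag{$\mathcal{H}_\sigma$}\\
&\langle D\nabla V(x),x\rangle\ge\alpha_0|x|^2-C.\tag{$\mathcal{H}_{dis}$}\label{H:dis}
\end{align}
Then $|\nabla V(x)|\ge c|x|-C$. Since $|\nabla V|^2\le2\|\nabla^2V\|_\infty V$, also $V(x)\ge c|x|^2-C$.

Fix a global minimizer $x^\star$. Let $\widehat V(x)$ be the infimum, over continuous paths from $x$ to $x^\star$, of the maximum of $V$ along the path. The function $\widehat V\ge V$ is continuous. It equals $V$ outside a ball, because the flow of $-D\nabla V$ decreases $V$ and enters a fixed ball. We set
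\[
E_1:=\max(\widehat V-V),\qquad E_2:=\max(\widehat V-2V)\in[0,E_1].
\]
The constant $E_1$ is the usual critical depth governing the spectral gap \cite{HKS}. We also set $p:=2$ if $V$ is a Morse function (all its critical points are non-degenerate) and $p:=2+3d/2$ otherwise.

The gradient errors $\zeta_n$ are independent copies of a measurable random field $\zeta$, independent of $W$, with
\begin{equation}
\E\zeta(x)=0,\qquad \E|\zeta(x)|^k\le C_k(1+|x|)^k\quad\text{for all }k\ge1.\tag{$\mathcal{H}_\zeta$}
\end{equation}
Let $\Sigma(x)$ be the covariance matrix of $\zeta(x)$. Both processes start from $x_0$ and, for $t\in[\Gamma_n,\Gamma_{n+1}]$,
\[
\bar Y_t=\bar Y_{\Gamma_n}+(t-\Gamma_n)\big(b_{a(\Gamma_n)}+\zeta_{n+1}\big)(\bar Y_{\Gamma_n})+a(\Gamma_n)\sigma(\bar Y_{\Gamma_n})(W_t-W_{\Gamma_n}).
\]
With the convention $\gamma_0:=\gamma_1$, we assume that
\begin{gather}
\gamma_n\downarrow0,\qquad\Gamma_n\to\infty,\qquad\varpi:=\limsup_n\frac{\gamma_n-\gamma_{n+1}}{\gamma_{n+1}^2}<\infty,\tag{$\mathcal{H}_\gamma$}\\
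\text{for some }\theta>0,\quad\text{either}\quad\gamma_n=O(\Gamma_n^{-\theta})\quad\text{or}\quad\sup_x\E e^{\theta|\zeta(x)|/(1+|x|)}<\infty.\tag{$\mathcal{H}_{\gamma\zeta}$}\label{H:gz}
\end{gather}
For lower bounds only, we shall add the regularity condition
\begin{equation}\label{eq:doubling}
\gamma_{N(t/2)}=O(\gamma_{N(t)}).
\end{equation}

\begin{remark}
Up to adding a constant to $V$, our standing assumptions follow from those of \cite[Theorem 2.1(b)]{BP2}. In particular, $\gamma_n\Gamma_n\le\sum_k\gamma_k^2$ gives \eqref{H:gz} with $\theta=1$. The correction term is printed there as $a^2\Upsilon$. The factor $1/2$ in \eqref{eq:Y} is needed for the invariance of $\nu_a$, on which \cite{BP2} relies as well. Without it, the invariant density for $d=1$ is proportional to $De^{-2V/a^2}$.
\end{remark}

\subsection{Main results}

In the three statements, the standing assumptions of Section \ref{subsec:ass} hold,
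\[
A^2>2E_1\qquad\text{and}\qquad 0<\alpha<\alpha^\star:=1-2E_2/A^2 .
\]

\begin{theorem}\label{thm:main}
If $\gamma_n\log^p\Gamma_n\to0$, then for every $x_0\in\R^d$ and $t\ge2$,
\begin{equation}\label{eq:main}
\dtv(\bar Y_t,\nu_{a(t)})\le C(1+|x_0|)\,t^{-\alpha}+C\gamma_{N(t/2)}\log^pt .
\end{equation}
The same bound without the last term holds for $Y_t$.
\end{theorem}

For the exact rate we assume that the depth of each local well is smaller than its height above the global minimum:
\begin{equation}
H:=\nabla^2V(x^\star)>0\qquad\text{and}\qquad\widehat V(x)<2V(x)\quad\text{for all }x\ne x^\star.\tag{$\mathcal{H}_{sh}$}\label{H:sh}
\end{equation}
Then $x^\star$ is the only global minimizer. Let $D_\star:=D(x^\star)$, $\Sigma_\star:=\Sigma(x^\star)$ and $Z\sim\mathcal N(0,I_d)$. We define a matrix $\Xi$ and a norm $\Phi$ on symmetric matrices by
\[
\Xi:=\int_0^\infty e^{-sD_\star H}\Sigma_\star e^{-sHD_\star}ds,\qquad\Phi(B):=\E\big|\langle H^{1/2}Z,BH^{1/2}Z\rangle-\tr(BH)\big|.
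\]

\begin{theorem}\label{thm:exact}
Assume \eqref{H:sh} and fix $x_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $D_\star H$, then
\[
\lim_{t\to\infty}t\log(t)\,\dtv(Y_t,\nu_{a(t)})=\frac14\,\E\Big|\sum_{i=1}^d\frac{Z_i^2-1}{\lambda_i}\Big|.
\]
\item Assume also \eqref{eq:doubling}, $\varpi=0$, $\gamma_n\log^{p+1}\Gamma_n\to0$, and that $\Sigma$ is locally Lipschitz-continuous. Then, along $t=\Gamma_n$,
\[
\dtv(\bar Y_t,\nu_{a(t)})=\Phi\Big(\frac{(HD_\star H)^{-1}}{4t\log t}+\frac{\gamma_n\log t}{A^2}\,\Xi\Big)+o\Big(\frac1{t\log t}+\gamma_n\log t\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d=1$ and $\sigma=1$. Let $V$ be even, with $V(x)=(|x|-1)^2/2$ for $|x|\ge1/2$, $V'<0$ on $(0,1)$ and $V''(0)<0$, so that $E_1=E_2=V(0)$. Let $\zeta(x)=\varsigma(x)Z'$, where $Z'\sim\mathcal N(0,1)$ and $\varsigma:\R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Assume \eqref{eq:doubling}. Then for every $x_0$,
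\[
\dtv(\bar Y_t,\nu_{a(t)})\to0\quad\Longleftrightarrow\quad\gamma_n\log^2\Gamma_n\to0 .
\]
Moreover, if $\gamma_n\log\Gamma_n\to0$, then for large $t$,
\begin{equation}\label{eq:lower}
\sup_{r\in[t/2,t]}\dtv(\bar Y_r,\nu_{a(r)})\ge c\min\big(1,\gamma_{N(t)}\log^2t\big)-Ct^{-\alpha}.
\end{equation}
\end{theorem}

\begin{remark}
Let us express these results in terms of the number $n$ of iterations.
\begin{itemize}
\item For a Morse potential and a noise with an exponential moment, the steps $\gamma_n=\log^{-\eta}(n+1)$ give convergence for every $\eta>2$. In Theorem \ref{thm:lower} they fail for every $\eta\le2$.
\item For $\gamma_n=\gamma_1n^{-\eta}$, the exponent of $n$ provided by \eqref{eq:BP} is at most $\min(1-\eta,\eta/2)\le1/3$. With $\eta=\alpha^\star/(1+\alpha^\star)$, the bound \eqref{eq:main} is $n^{-\eta+o(1)}$. This $\eta$ equals $1/2$ if $E_2=0$, and tends to $1/2$ as $A\to\infty$ in all cases.
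\item In Theorem \ref{thm:exact}(b), the steps $\gamma_n=1/(\sqrt n\log(n+1))$ give an error equivalent to $n^{-1/2}\Phi\big(\frac14(HD_\star H)^{-1}+\frac1{2A^2}\Xi\big)$. If $\Sigma_\star\ne0$, no steps covered by that theorem give a better order. Indeed both matrices are non-negative, so the error is at least $c\sqrt{\gamma_n/\Gamma_n}$, and $\Gamma_n/\gamma_n\le Cn$ by \eqref{eq:doubling}.
\end{itemize}
We do not claim that $p$ is optimal for degenerate potentials. For the diffusion alone, \cite{BP2} only requires $\cC^2$ coefficients, whereas we use $\cC^3$ for both processes.
\end{remark}

\subsection{The frozen diffusion and conventions}

All proofs take place at a large terminal time $t$. We set
\[
\eps(r):=a(r)^2/2,\quad\eps:=\eps(t),\quad\beta:=1/\eps,\quad\nu:=\nu_{a(t)},\quad b:=b_{a(t)},\quad\gamma:=\gamma_{N(3t/4)},\quad\ul r:=\Gamma_{N(r)},
\]
and $\Delta(r):=\dtv(\bar Y_r,\nu_{a(r)})$. Thus $e^\beta=(t+e)^{2/A^2}$, and $\gamma\beta^p\to0$ except in Section \ref{sec:lower}. The $\Gamma_n$ are called grid times. The diffusion $Y$ is treated simultaneously, as the case $\gamma=0$, $\zeta=0$, $\ul r=r$, in which every time is a grid time. We write $t^{-\infty}$ for a quantity which is $O(t^{-k})$ for every $k$.

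Let $(P_s)$ be the semigroup of the diffusion with generator $L:=b\cdot\nabla+\eps D:\nabla^2$. It is self-adjoint in $L^2(\nu)$, with Dirichlet form $\cE(g):=\eps\,\nu(\langle\nabla g,D\nabla g\rangle)$ on $H^1(\nu)$. The norm of $L^k(\nu)$ is $\|\cdot\|_k$. The central quantity is
\[
J_f(s):=\nu\big(\rho\,|\nabla P_sf|\big),\qquad\text{where}\quad\rho:=(|\nabla V|^2+\eps)^{1/2}.
\]
We work in $K:=\B(0,M)$, where the constant $M$ is so large that Lemma \ref{lem:conf} holds and $\nu(\B(0,M-1)^c)\le t^{-3}$. We fix smooth functions with $\one_{\B(0,M-1)}\le\chi_0\le\one_K$ and $\one_{\B(0,M+1)}\le\chi\le\one_{\B(0,M+2)}$, and put $\tilde\nu:=\chi_0\nu$. The identity $\nu(|\nabla V|^2)=\eps\nu(\tr\nabla^2V)$ gives
\begin{equation}\label{eq:nu}
\nu(\rho^2)\le C\eps,\qquad\int|\nabla\nu|+\int|\nabla\tilde\nu|\le C\sqrt\beta .
\end{equation}
Differentiating the Gibbs density in time gives, for $r\in[t/2,t]$,
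\begin{equation}\label{eq:drift}
\dtv(\nu_{a(r)},\nu)\le C\,\frac{t-r}{t}\sup_{r\le r'\le t}\nu_{a(r')}(V)\le C\,\frac{t-r}t .
\end{equation}

\section{Bounds on the weak error in small time}\label{sec:small}

\subsection{Regularity of the frozen semigroup}

The natural scales of space and time at $x$ are $\ell(x):=c_\ell\,\eps/\rho(x)$ and $\tau(x):=\ell(x)^2/\eps$. Since $|\nabla\ell|\le c_\ell\|\nabla^2V\|_\infty$, we may fix $c_\ell\le1/2$ such that $\ell$ is $\frac1{10}$-Lipschitz. Then $\ell\le\sqrt\eps$, $\tau\le1/4$, and $\ell\ge c\eps$ on $\B(0,M+2)$. On $\B(x,5\ell(x))$, the function $\rho$ and the density of $\nu$ vary by bounded factors. We set $\B_x:=\B(x,\ell(x))$ and
\[
\cG g(x):=\sum_{j=1}^3\ell(x)^{j-2}\sup_{\B_x}\|\nabla^jg\| .
\]

\begin{lemma}\label{lem:reg}
Let $f$ be bounded and measurable, and $u_s:=P_sf$.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla u_s\|_\infty\le C\sqrt{\beta/(s\wedge1)}\,\|f\|_\infty$.
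\item For $j\le3$, $\|\chi u_s\|_{\cC^j}\le C(\beta/s+\beta^2)^{j/2}\|f\|_\infty$. Also $\|\chi u_s\|_{\cC^2}\le C\beta^2\|f\|_{\cC^3}$ and $\sup_K|u_1|\le e^{C\beta}\|f\|_1$.
\item For $y\in K$, $P_{2\tau(y)}\one_{\B_y}\ge c$ on $\B_y$.
\item Let $\pi_s$ be measures on $K$ with $\pi_s(\B_y)\le m\,\nu(\B_y)$ for all $y\in K$, and let $\omega\ge0$ be non-decreasing. For $1\le S\le S'$,
\[
\int_S^{S'}\omega(s)\,\pi_s(\cG u_s)\,ds\le Cm\beta\int_{(S-1)^+}^{S'}\omega(s+1)J_f(s)\,ds .
\]
If $f$ is a multiple of $\one_{\B_y}$ with $y\in K$, this holds for all $0\le S\le S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from the Bismut-Elworthy-Li formula, because $\nabla b$, $\nabla\sigma$ and $\sigma^{-1}$ are bounded (see the proof of \cite[Theorem 4.1]{BP2}).

For $x\in\B(0,M+2)$, the function $w(r,z):=u_{s+\tau(x)r}(x+\ell(x)z)$ solves $\partial_rw=\tilde D:\nabla^2w+\tilde b\cdot\nabla w$, where $\tilde D(z)=D(x+\ell(x) z)$ and $\tilde b(z)=\beta\ell(x)\, b(x+\ell(x) z)$. As $|b|\le C\rho$ and $\beta\ell^2\le1$, these coefficients are bounded in $\cC^2(\B(0,2))$, and $\tilde D$ is elliptic, uniformly in $x$ and $t$. We use three classical facts on such equations, which come from local boundedness, Schauder estimates and Gaussian lower bounds \cite{Lieberman,Aronson}:
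\begin{itemize}
\item $\|w(0)\|_{\cC^3(\B(0,1))}\le C\|w\|_{L^1(Q)}$ for solutions on $Q:=(-1,0]\times\B(0,2)$;
\item $\sup_r\|w(r)\|_{\cC^2(\B(0,1))}\le C(\|w\|_\infty+\|w(0)\|_{\cC^3})$ for solutions on $[0,1]\times\B(0,2)$;
\item the Dirichlet heat kernel of $\B(0,2)$ at time $2$ is at least $c$ on $\B(0,1)^2$.
\end{itemize}
They give (b) and (c). For $s\le\tau(x)$, the first fact is applied at the smaller scale $\sqrt{\eps s}$.

For (d), let $\bar w(r)$ be the average of $w(r)$ against a fixed smooth probability density supported in $\B(0,1)$. The equation and one integration by parts give $|\bar w'(r)|\le C\|\nabla w(r)\|_{L^1(\B(0,2))}$. With the Poincar\'e inequality, $\|w-\bar w(0)\|_{L^1(Q)}\le C\|\nabla w\|_{L^1(Q)}$. Applying the first fact to $w-\bar w(0)$, we get for $s\ge\tau(x)$
\begin{equation}\label{eq:interior}
\cG u_s(x)\le\frac{C}{\ell(x)^{d+1}\tau(x)}\int_{s-\tau(x)}^s\int_{\B(x,2\ell(x))}|\nabla u_r(z)|\,dz\,dr .
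\end{equation}
If $f=\one_{\B_y}$, then \eqref{eq:interior} holds for all $s\ge2\tau(y)$, with $u_r:=0$ for $r<0$. Indeed, either $\B(x,2\ell(x))$ meets $\B_y$, and then $\tau(x)\le2\tau(y)$, or it does not, and then the extension by zero solves the equation in that ball. In this special case we accordingly understand, and shall only use, (d) with $\pi_s=0$ for $s<2\tau(y)$.

If $|z-x|\le2\ell(x)$, then $|z-x|\le3\ell(z)$ and $\tau(z)/2\le\tau(x)\le2\tau(z)$. The set $K\cap\B(z,3\ell(z))$ is covered by a bounded number of balls $\B_{y'}$ centred in it, so its $\pi_s$-measure is at most $Cm\,\ell(z)^d\nu(z)$. By Fubini's theorem and $1/\ell=\beta\rho/c_\ell$,
\[
\pi_s(\cG u_s)\le Cm\beta\int\frac{\rho(z)}{\tau(z)}\int_{s-2\tau(z)}^s|\nabla u_r(z)|\,dr\,\nu(dz).
\]
It remains to integrate in $s$.
\end{proof}

\subsection{One-step error of the Euler-Maruyama scheme}

For every $c>0$, uniformly in $h\le\gamma$ and $x\in\R^d$,
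\begin{equation}\label{eq:tail}
\PP\big(h|\zeta(x)|>c\,\eps(1+|x|)\big)\le h\,t^{-\infty}.
\end{equation}
Indeed, in the first case of \eqref{H:gz}, this probability is at most $C_k(h\beta)^k$ for all $k$. In the second case it is at most $Ch\beta e^{-c'/(\gamma\beta)}$, and $1/(\gamma\beta)\gg\beta$.

For $r\in[7t/8,t]$, let $h=h_r:=r-\ul r$ and $\delta=\delta_r:=\eps(\ul r)-\eps$, so that $0\le\delta_r\le C\eps^2(t-\ul r)/t$. Given $\bar Y_{\ul r}=x$, the increment $\bar Y_r-x$ has the law of
\[
\xi:=\xi^0+h\zeta(x),\qquad\xi^0=\xi^0(x):=h\,b_{a(\ul r)}(x)+\sqrt{2\eps(\ul r)h}\,\sigma(x)Z .
\]
For $g\in\cC_b^3$, the mean difference between the It\^o drift of $g(\bar Y_r)$ and $Lg(\bar Y_r)$ is $\cR_rg(x):=(R_1+R_2+R_3+R_4)(x)$, where
\begin{align*}
R_1&:=\delta\,\E\big[\Upsilon(x)\cdot\nabla g(x+\xi)+D(x):\nabla^2g(x+\xi)\big],\\
R_2&:=\E[\zeta(x)\cdot\nabla g(x+\xi)]=h\int_0^1\E\big[\zeta(x)^{\otimes2}:\nabla^2g(x+\xi^0+vh\zeta(x))\big]dv,\\
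R_3&:=\E\big[(b(x)-b(x+\xi))\cdot\nabla g(x+\xi)\big],\qquad R_4:=\eps\,\E\big[(D(x)-D(x+\xi)):\nabla^2g(x+\xi)\big].
\end{align*}
The second form of $R_2$ holds because $\zeta(x)$ is centred and independent of $\xi^0$.

\begin{proposition}\label{prop:local}
For $x\in K$,
\begin{align}
|\cR_rg(x)|&\le C(\delta+h)\,\cG g(x)+t^{-\infty}\|g\|_{\cC^3},\label{eq:R1}\\
|\cR_rg(x)|&\le C\big(\delta+h+\eps\sqrt{\eps h}\big)\|g\|_{\cC^2}.\label{eq:R2}
\end{align}
Moreover $|R_1+R_2|\le C(\delta+h)\|g\|_{\cC^2}$ on $K$, and
\begin{equation}\label{eq:R3}
|\tilde\nu(R_3+R_4)|\le Ch\sqrt\eps\,\big(\|\nabla g\|_\infty+\eps\|\nabla^2g\|_\infty\big).
\end{equation}
If $\Sigma$ is locally Lipschitz-continuous, then
\begin{equation}\label{eq:R4}
\big|\tilde\nu(R_1+R_2)-\tilde\nu\big((\delta D+h\Sigma):\nabla^2g\big)\big|\le C(\delta+h)\big(\|\nabla g\|_\infty+\sqrt{\gamma\beta}\,\|\nabla^2g\|_\infty\big).
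\end{equation}
\end{proposition}

\begin{proof}
The case $h=0$ is immediate, so let $0<h\le\gamma\le\eps^2$. On $K$ we have $|\E\xi|\le Ch\rho$ and $\E|\xi|^k\le C_k(\eps h)^{k/2}$. Let $\varphi$ be an entry of $b$ or $D$. It is Lipschitz-continuous and $\cC^2$, so that
\begin{equation}\label{eq:mean}
|\E[\varphi(x)-\varphi(x+\xi)]|\le Ch\rho(x)\le Ch,\qquad x\in K,
\end{equation}
and the same holds with $\xi^0$.

$\bullet$ In $R_3$ write $\nabla g(x+\xi)=\nabla g(x)+[\nabla g(x+\xi)-\nabla g(x)]$, and proceed likewise in $R_4$. With suprema over the segment $[x,x+\xi]$, we get from \eqref{eq:mean}
\[
|R_3|\le Ch|\nabla g(x)|+C\,\E\big[|\xi|^2\sup\|\nabla^2g\|\big],\qquad|R_4|\le C\eps h\|\nabla^2g(x)\|+C\eps\,\E\big[|\xi|^2\sup\|\nabla^3g\|\big].
\]
By \eqref{eq:tail} and the Gaussian tail bound $Ce^{-c/(\gamma\beta)}$, we have $|\xi^0|+h|\zeta(x)|\le\ell(x)$ outside an event of probability $t^{-\infty}$. On $\B_x$, the first two derivatives of $g$ are at most $\cG g(x)$, and the third is at most $C\beta\,\cG g(x)$. Using the Cauchy-Schwarz inequality on the exceptional event, we obtain \eqref{eq:R1}. The bound on $R_1+R_2$ is clear. For \eqref{eq:R2}, use instead $|R_4|\le C\eps\,\E|\xi|\,\|\nabla^2g\|_\infty$.

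$\bullet$ To get \eqref{eq:R3} it suffices to prove, for $w=g$ and $w=\partial_jg$, that
\begin{equation}\label{eq:claim}
\Big|\int\E\big[(\varphi(x)-\varphi(x+\xi))\,\partial_iw(x+\xi)\big]\tilde\nu(dx)\Big|\le Ch\sqrt\eps\,\|\nabla w\|_\infty .
\end{equation}
Normalize $\|\nabla w\|_\infty=1$. The integrand is $\E F(\xi)$, where $|F(z)|\le C|z|$. Differentiating the Gaussian density of $\xi^0$ shows that the Hessian of $y\mapsto\E F(\xi^0+y)$ is at most $C(\sqrt{\eps h}+|y|)/(\eps h)$. Since $\zeta$ is centred, replacing $\xi$ by $\xi^0$ costs at most $Ch\sqrt{h/\eps}\le Ch\sqrt\eps$.

Let $\Lambda(x):=\varphi(x)-\varphi(x+\xi^0(x))$. Uniformly on $K$, the variables $\xi^0,\nabla\xi^0,\Lambda,\nabla\Lambda$ are $O(\sqrt{\eps h})$ in $L^2(\PP)$. By the chain rule,
\begin{equation}\label{eq:chain}
(\partial_iw)(x+\xi^0)=\partial_iw(x)+\partial_i\big[w(x+\xi^0(x))-w(x)\big]+O(\|\nabla\xi^0\|).
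\end{equation}
Multiply by $\Lambda\tilde\nu$, integrate and take the expectation. The first term gives at most $Ch\nu(\rho)\le Ch\sqrt\eps$, by \eqref{eq:mean} and \eqref{eq:nu}. The second gives at most $C\eps h\sqrt\beta$, by an integration by parts and \eqref{eq:nu}. The third gives at most $C\eps h$. This proves \eqref{eq:claim}.

$\bullet$ Given $\zeta$, the laws of $\xi^0+vh\zeta(x)$ and $\xi^0$ are at distance at most $C|\zeta(x)|\sqrt{h\beta}$ in total variation. Hence $R_1+R_2=(\delta D+h\Sigma)(x):\E\nabla^2g(x+\xi^0)$, up to the right-hand side of \eqref{eq:R4}. Now apply \eqref{eq:chain} with $w=\partial_jg$ and integrate by parts. The last two terms contribute at most $C(\delta+h)\sqrt h\,\|\nabla^2g\|_\infty$, which proves \eqref{eq:R4}.
\end{proof}

\section{The SDE with constant temperature}\label{sec:frozen}

\subsection{Functional inequalities}

For $g\in\cC_c^\infty$, an integration by parts gives $\nu(g^2(\beta|\nabla V|^2-\tr\nabla^2V))=2\nu(g\nabla g\cdot\nabla V)$. By Young's inequality and density, there is $C_0\ge1$ such that
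\begin{equation}\label{eq:hardy}
\nu(\rho^2g^2)\le4\eps^2\nu(|\nabla g|^2)+C_0\eps\,\nu(g^2),\qquad g\in H^1(\nu).
\end{equation}
Tile $\R^d$ by cubes of side $\sqrt\eps$, and let $Q_1,\dots,Q_\nn$ be those which meet $\{\rho^2\le2C_0\eps\}$. This set is bounded, so $1\le\nn\le C\beta^{d/2}$. If $V$ is a Morse function, the set lies within $C\sqrt\eps$ of finitely many points, so $\nn\le C$. In both cases
\begin{equation}\label{eq:n}
\nn^3\beta^2\le C\beta^p .
\end{equation}

\begin{lemma}\label{lem:hardy}
Let $g\in H^1(\nu)$. Suppose that, on each $Q_i$, $g$ has zero Lebesgue mean or vanishes on at least half of the volume. Then $\nu(\rho^2g^2)\le C\eps^2\nu(|\nabla g|^2)$. Consequently, for some constant $c_0>0$, the spectral projector $\Pi$ of $-L$ on $[0,c_0]$ has rank at most $\nn$.
\end{lemma}

\begin{proof}
Outside the cubes $C_0\eps\le\rho^2/2$, so that this part of the last term of \eqref{eq:hardy} is absorbed by the left-hand side. On $Q_i$ the oscillation of $\beta V$ is bounded, and the Poincar\'e inequality of the cube gives $\nu(g^2\one_{Q_i})\le C\eps\,\nu(|\nabla g|^2\one_{Q_i})$. This proves the inequality. Since $\rho^2\ge\eps$, we get $\nu(g^2)\le C\cE(g)$ on a subspace of codimension at most $\nn$, and the min-max principle bounds the rank.
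\end{proof}

The next lemma is a weighted form of the path argument of \cite{HKS}, and is proved in Appendix \ref{app:poincare}. Set $\|\psi\|_*^2:=\int\psi^2e^{\beta(\widehat V-2V)}dx$, so that $\|1\|_*^2\le Ce^{\beta E_2}$.

\begin{lemma}\label{lem:poincare}
The spectral gap of $-L$ is at least $t^{-2E_1/A^2-o(1)}$. For bounded $\psi$ with $\nu(\psi)=0$ and $s>0$,
\[
\|LP_s\psi\|_1\le t^{o(1)}s^{-2}\|1\|_*\|\psi\|_* .
\]
\end{lemma}

\subsection{A bound on the current which does not depend on the barriers}

\begin{proposition}\label{prop:elliptic}
Let $k>0$. If $u$ is in the $L^2(\nu)$-domain of $L$ and $\|u\|_\infty\le t^k$, then
\[
\nu(\rho|\nabla u|)\le C_k\,\nn\beta\,\|Lu\|_1+Ct^{-4}.
\]
\end{proposition}

\begin{proof}
Let $m_i$ be a median of $u$ on $Q_i$ for the Lebesgue measure. Define
\[
w(y):=t^{-4}+\min_i|y-m_i|,\qquad\Psi(y):=\int_0^y\frac{dz}{w(z)},\qquad I:=\eps\,\nu\Big(\frac{|\nabla u|^2}{w(u)}\Big).
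\]
Since $1/w(z)\le\sum_i(t^{-4}+|z-m_i|)^{-1}$, we have $|\Psi(u)|\le2\nn\log(1+2t^{k+4})\le C_k\nn\beta$. Testing $Lu$ against $\Psi(u)$ yields
\[
\ul\sigma_0^2\,I\le-\nu(\Psi(u)Lu)\le C_k\nn\beta\|Lu\|_1 .
\]
Let $g:=\sqrt{w(u)}-t^{-2}$. For each connected component $O$ of $\R\setminus\{m_1,\dots,m_\nn\}$, the function $g\one_{\{u\in O\}}$ is a Lipschitz function of $u$. It vanishes on at least half of every $Q_i$, because $O$ lies on one side of $m_i$. We apply Lemma \ref{lem:hardy} to each of these functions and sum over $O$, which gives $\nu(\rho^2g^2)\le C\eps I$. With \eqref{eq:nu}, it follows that $\nu(\rho^2w(u))\le C\eps(I+t^{-4})$. Finally,
\[
\nu(\rho|\nabla u|)\le(I/\eps)^{1/2}\,\nu(\rho^2w(u))^{1/2}\le C(I+t^{-4}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:current}
Let $k>0$. If $\|f\|_1\le1$ and $\|f\|_\infty\le t^k$, then $\displaystyle\int_0^tJ_f(s)\,ds\le C_k\,\nn^3\beta$.
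\end{theorem}

\begin{proof}
Writing $f=(1+f^+)-(1+f^-)$, we may assume that $1\le f\le2t^k$ and $\nu(f)\le2$. Let $u_s:=P_sf$. For $s\ge1$,
\[
\|(1-\Pi)u_s\|_2+\|L(1-\Pi)u_s\|_2\le Ct^ke^{-c_0s}.
\]
We therefore cut the integral at $s_0:=1+kc_0^{-1}\log t\le C_k\beta$.

$\bullet$ \emph{Before $s_0$.} Let $I(s):=\eps\,\nu(|\nabla u_s|^2/u_s)$. The entropy $\nu(u_s\log u_s)$ lies in $[0,C_k\beta]$ and its derivative is at most $-\ul\sigma_0^2I(s)$. Hence $\int_0^\infty I\le C_k\beta$. By \eqref{eq:hardy} with $g=\sqrt{u_s}$, we have $\nu(\rho^2u_s)\le\eps(I(s)+2C_0)$. The Cauchy-Schwarz inequality then gives $J_f(s)\le I(s)+2C_0$, so $\int_0^{s_0}J_f\le C_k\beta$.

$\bullet$ \emph{After $s_0$.} By Proposition \ref{prop:elliptic}, it suffices to show that $\int_{s_0}^\infty\|Lu_s\|_1ds\le C\nn^2$. The part $(1-\Pi)u_s$ contributes at most $C$, and $\|\Pi u_s\|_1\le C$ for $s\ge s_0$. By Auerbach's lemma, the range of $\Pi$, normed by $\|\cdot\|_1$, has a basis of unit vectors whose coordinate functionals have norm $1$. The coordinates $y_i(s)$ of $\Pi u_s$ in this basis are thus bounded by $C$ on $[s_0,\infty)$. Each $y_i'$ is a linear combination of at most $\nn$ real exponentials, so it changes sign fewer than $\nn$ times. Therefore
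\[
\int_{s_0}^\infty\|L\Pi u_s\|_1\,ds\le\sum_i\int_{s_0}^\infty|y_i'(s)|\,ds\le C\nn^2.\qedhere
\]
\end{proof}

\section{Convergence of $Y_t$ and $\bar Y_t$ in total variation}\label{sec:conv}

\subsection{Preliminary lemmas}

Let $t_0$ be the first grid time not smaller than $7t/8$. Define
\[
\vartheta:=\inf\{r\ge t_0:\bar Y_{\ul r}\notin K\},\qquad\mu_r:=\PP(\bar Y_{\ul r}\in\cdot\,,\ \vartheta>r),\quad r\in[t_0,t].
\]
The measure $\mu_r=\mu_{\ul r}$ is carried by $K$. The following lemma is proved in Appendix \ref{app:conf}.

\begin{lemma}\label{lem:conf}
If $M$ is large enough, then $\PP(\vartheta\le t)\le Ct^{-3}$ whenever $|x_0|\le t^2$.
\end{lemma}

Let $f$ be bounded and $\cC^3$, let $v_s:=\chi P_sf$, and let $t_0\le t_1<t_2\le t$ be grid times. It\^o's formula for $r\mapsto v_{t_2-r}(\bar Y_r)$, stopped at $\vartheta$, gives the domino decomposition
\begin{equation}\label{eq:domino}
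\mu_{t_2}(f)+\E\big[v_{t_2-\vartheta}(\bar Y_\vartheta)\one_{\{t_1<\vartheta\le t_2\}}\big]=\mu_{t_1}(P_{t_2-t_1}f)+\int_{t_1}^{t_2}\mu_r(\cR_rv_{t_2-r})\,dr+t^{-\infty}\|f\|_\infty .
\end{equation}
The last term accounts for $(L-\partial_s)v_s$. This function is bounded by $C\|f\|_\infty(s\wedge1)^{-1/2}$ and vanishes on $\B(0,M+1)$, while an increment from $K$ leaves that ball with probability $t^{-\infty}$.

Fix $\kappa>0$ with $2E_1/A^2<1-3\kappa$, and set $T:=t^{1-2\kappa}$. By Lemmas \ref{lem:reg}(b) and \ref{lem:poincare},
\begin{equation}\label{eq:ergodic}
\sup_K|P_sf-\nu(f)|\le e^{C\beta}\|P_{s-1}f-\nu(f)\|_2\le t^{-\infty}\|f\|_\infty,\qquad s\ge T.
\end{equation}

\begin{proposition}\label{prop:density}
For all $r\in[t-T-1,t]$ and $y\in K$, we have $\mu_r(\B_y)\le C\nu(\B_y)$.
\end{proposition}

\begin{proof}
Let $m(r):=\sup_{y\in K}\mu_r(\B_y)/\nu(\B_y)$. Since $\nu(\B_y)\ge t^{-C}$, we have $m\le t^C$. Take a grid time $t_2\le t$ such that $t_1:=\ul{t_2-T}\ge t-t^{1-\kappa}$. On $[t_1,t_2]$ we have $\delta_r+h_r\le Ct^{-\kappa}+\gamma$.

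For $y\in K$, let $f_0:=\one_{\B_y}/\nu(\B_y)$ and apply \eqref{eq:domino} to $f:=P_{2\tau(y)}f_0\ge0$. By Lemma \ref{lem:reg}(c), the left-hand side is at least $c\,\mu_{t_2}(\B_y)/\nu(\B_y)$. By \eqref{eq:ergodic}, the first term on the right is at most $2$. By Lemma \ref{lem:reg}(b), $\|v_s\|_{\cC^3}\le t^C$. We bound the integral by \eqref{eq:R1} and by Lemma \ref{lem:reg}(d) for $f_0$ with $S=2\tau(y)$, and then use Theorem \ref{thm:current} and \eqref{eq:n}. This gives
\[
m(t_2)\le C+C(\gamma+t^{-\kappa})\beta^p\sup_{[t_1,t_2]}m\le C+\frac12\sup_{[t_2-T-1,t_2]}m .
\]
Starting from any time in $[t-T-1,t]$, we may iterate this inequality $\lfloor\log^2t\rfloor$ times, because $T\log^2t=o(t^{1-\kappa})$. We obtain $m(r)\le2C+2^{-\lfloor\log^2t\rfloor}t^C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}

\begin{proof}
Let first $t$ be a grid time and $|x_0|\le t^2$.

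$\bullet$ \emph{Test functions.} Let $\ul\gamma:=\gamma_{N(t)}$ be the last step. The law of $\bar Y_t$ is a mixture of Gaussian laws with covariances at least $c\eps\ul\gamma I_d$, so the gradient of its density has integral at most $C(\eps\ul\gamma)^{-1/2}$ in absolute value. Mollifying a test function $|f|\le1$ at scale $\ul\gamma t^{-3}$ thus changes $\E f(\bar Y_t)-\nu(f)$ by $O(t^{-2})$. We may therefore assume that $|f|\le1$ and $\|f\|_{\cC^3}\le C(t^3/\ul\gamma)^3$. For $Y$ we take any $f\in\cC_b^3$ with $|f|\le1$, and all terms containing $\ul\gamma$ below are absent.

Fix $S\ge3$, and write $\delta,h$ for $\delta_{t-s},h_{t-s}$. Lemma \ref{lem:reg}(a,b) gives
\[
\int_0^S\|v_s\|_{\cC^2}ds\le C_S\beta\log(t/\ul\gamma),\qquad\int_0^Ss\|v_s\|_{\cC^2}ds\le C_S\beta^2,\qquad\int_0^S\|\nabla v_s\|_\infty ds\le C_S\sqrt\beta .
\]
As $\varpi<\infty$, we have $\gamma_m\le e^{C(\Gamma_n-\Gamma_m)}\gamma_n$ for $m\le n$. For $s\le S$ this yields $h\le C_S\ul\gamma$ and $\delta+h\le C_S(\eps^2s/t+\ul\gamma)$. Distinguishing whether $\ul\gamma\ge t^{-3}$ or not, we also have $\ul\gamma\log(t/\ul\gamma)\le C\gamma\beta+t^{-2}$. Hence
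\begin{gather}
\int_0^S(\delta+h)\|v_s\|_{\cC^2}ds\le C_S(t^{-1}+\gamma\beta^2),\qquad\int_0^S\eps\sqrt{\eps h}\,\|v_s\|_{\cC^2}ds\le C_S\sqrt{\eps\ul\gamma}\log(t/\ul\gamma)=o(1),\label{eq:s1}\\
\int_0^Sh\sqrt\eps\big(\|\nabla v_s\|_\infty+\eps\|\nabla^2v_s\|_\infty\big)ds\le C_S(\gamma\sqrt\beta+t^{-2}).\label{eq:s2}
\end{gather}

$\bullet$ \emph{Decomposition.} Apply \eqref{eq:domino} with $t_2=t$ and $t_1=\ul{t-T}$. By Lemma \ref{lem:conf} and \eqref{eq:ergodic},
\begin{align}
\E f(\bar Y_t)-\nu(f)&=\int_S^{t-t_1}\mu_{t-s}(\cR_{t-s}v_s)ds+\int_0^S(\mu_{t-s}-\tilde\nu)(\cR_{t-s}v_s)ds+\int_0^S\tilde\nu(\cR_{t-s}v_s)ds+O(t^{-2})\nonumber\\
&=:(a)+(b)+(c)+O(t^{-2}).\label{eq:abc}
\end{align}
By \eqref{eq:R1}, Proposition \ref{prop:density} and Lemma \ref{lem:reg}(b,d), with $C$ independent of $S$,
\begin{equation}\label{eq:a}
|(a)|\le C\int_{S-1}^t\Big(\gamma\beta+\frac{\eps(s+2)}t\Big)J_f(s)\,ds+t^{-\infty}.
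\end{equation}
By Theorem \ref{thm:current}, the part in $\gamma\beta$ is at most $C\gamma\beta^p$. Proposition \ref{prop:elliptic} and Lemma \ref{lem:poincare} give $J_f(s)\le s^{-2}t^{2E_2/A^2+o(1)}+Ct^{-4}$, so the other part is at most $Ct^{-\alpha}$.

Let $\Delta^*(t)$ be the supremum of $\Delta$ over the grid times of $[t-S-1,t]$. By \eqref{eq:R2}, \eqref{eq:s1} and Lemma \ref{lem:conf},
\begin{equation}\label{eq:b}
|(b)|\le o(1)\Big(\Delta^*(t)+\sup_{r\in[t-S-1,t]}\dtv(\nu_{a(r)},\nu)+t^{-3}\Big).
\end{equation}
By the bound on $R_1+R_2$, \eqref{eq:R3}, \eqref{eq:s1} and \eqref{eq:s2},
\begin{equation}\label{eq:c}
|(c)|\le C_S(t^{-1}+\gamma\beta^2).
\end{equation}

$\bullet$ \emph{Conclusion.} With $S=3$ and \eqref{eq:drift}, we have shown for large grid times $t$ and $|x_0|\le t^2$ that
\[
\Delta(t)\le C\big(t^{-\alpha}+\gamma_{N(3t/4)}\log^pt\big)+\tfrac12\Delta^*(t).
\]
For $|x_0|\le t$ we iterate this $\lfloor\log^2t\rfloor$ times and use $\Delta\le2$. This gives \eqref{eq:main} at large grid times, even with $\gamma_{N(2t/3)}$ in place of $\gamma_{N(t/2)}$. If $|x_0|>t$, or if $t$ is bounded, the inequality is trivial.

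If $t$ is not a grid time, let $\bar P$ be the kernel of the scheme from $\ul t$ to $t$. By \eqref{eq:drift}, $\Delta(t)\le\Delta(\ul t)+C/t+\dtv(\tilde\nu\bar P,\nu)$. Put now $\ul\gamma:=t-\ul t$ and mollify $f$ as above. It\^o's formula and the invariance of $\nu$ give
\[
\tilde\nu\bar Pf-\nu(f)=\int_0^{\ul\gamma}\tilde\nu(\cR_{t-s}v_s)\,ds+O(t^{-2}).
\]
Here $h\le\ul\gamma$, so this integral obeys \eqref{eq:c}. This completes the proof.
\end{proof}

\section{The exact rate of convergence}\label{sec:exact}

In this section \eqref{H:sh} holds, and we translate so that $x^\star=0$. By Laplace's method, $\sqrt\beta\,x$ converges under $\nu$ to $H^{-1/2}Z$, in law and with all its moments.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:tail}
For $S\ge3$, uniformly in $|f|\le1$, we have $\int_{S-1}^t(s+2)J_f(s)\,ds\le Ce^{-cS}+o(1)$.
\end{lemma}

\begin{proof}
Near $0$, the matrix $\nabla b$ is close to $-D_\star H$. We can thus fix $r_1>0$ such that, on $\B(0,r_1)$ and for large $t$,
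\[
|\nabla V(x)|\ge c|x|,\qquad\langle H(x-x'),b(x)-b(x')\rangle\le-c|x-x'|^2 .
\]
On this ball $Le^{\beta V/2}=e^{\beta V/2}\big(\frac12\dv(D\nabla V)-\frac\beta4\langle\nabla V,D\nabla V\rangle\big)\le C$, since the bracket is positive only for $|x|^2\le C\eps$. Choose $r_0<r_1$ such that $\max_{|x|\le r_0}V\le\frac12\min_{|x|=r_1}V$. By optional stopping, the frozen diffusion started in $\B(0,r_0)$ leaves $\B(0,r_1)$ before time $\beta$ with probability at most $Ce^{-c\beta}$.

Let $X,X'$ be two copies of this diffusion driven by the same Brownian motion. Until one of them leaves $\B(0,r_1)$, the process $e^{cs}\langle H(X_s-X_s'),X_s-X'_s\rangle$ is a supermartingale, because the It\^o correction is at most $C\eps|X_s-X_s'|^2$. With $u_s:=P_sf$ and Lemma \ref{lem:reg}(a) for $u_1$, we obtain
\[
|u_s(x)-u_s(0)|\le C\sqrt\beta\,|x|e^{-cs}+Ce^{-c\beta},\qquad|x|\le r_0,\quad1\le s\le\beta .
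\]
As $\nu(\B(0,r_0)^c)\le Ce^{-c\beta}$, it follows that $\|u_s-\nu(f)\|_2\le Ce^{-cs}$ for these $s$. By \eqref{eq:nu} and the spectral theorem,
\[
J_f(s)\le C\cE(u_s)^{1/2}\le C\|u_{s-1}-\nu(f)\|_2\le Ce^{-cs},\qquad2\le s\le\beta+1 .
\]
The function $\psi:=u_\beta-\nu(f)$ is $O(e^{-c\beta})$ on $\B(0,r_0)$. Outside this ball, \eqref{H:sh} gives $\widehat V-2V\le-c(1+|x|^2)$. Hence $\|\psi\|_*\le Ct^{-c}$ and $\|1\|_*\le C$. For $s\ge\beta+1$, Proposition \ref{prop:elliptic} and Lemma \ref{lem:poincare} now give $J_f(s)\le t^{-c+o(1)}(s-\beta)^{-2}+Ct^{-4}$. This range contributes $o(1)$.
\end{proof}

For a symmetric matrix $B$, set
\[
q_B(x):=\beta\langle Hx,BHx\rangle-\tr(BH),\qquad\mathcal AB:=D_\star HB+BHD_\star .
\]
Then $e^{-s\mathcal A}B=e^{-sD_\star H}Be^{-sHD_\star}$ and $\|q_B\|_1=\Phi(B)+o(\|B\|)$.

\begin{lemma}\label{lem:OU}
Let $x\mapsto B(x)$ be a fixed locally Lipschitz field of symmetric matrices. For $|f|\le1$ and $0<s\le S$,
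\[
\big|\tilde\nu(B:\nabla^2P_sf)-\beta\,\nu\big(f\,q_{e^{-s\mathcal A}B(0)}\big)\big|\le C_S\sqrt{\beta/s}.
\]
\end{lemma}

\begin{proof}
We have $\int\|\nabla((B-B(0))\tilde\nu)\|\le C+C\beta\nu(|x|^2)\le C$. By an integration by parts and Lemma \ref{lem:reg}(a), we may therefore assume that $B$ is constant. Two integrations by parts and Taylor's formula at $0$ give
\[
\tilde\nu(B:\nabla^2P_sf)=\nu\big(P_sf\,[\beta^2\langle\nabla V,B\nabla V\rangle-\beta B:\nabla^2V]\big)+O(1)=\beta\,\nu(q_BP_sf)+O(\sqrt\beta).
\]
By symmetry, $\nu(q_BP_sf)=\nu(fP_sq_B)$. A direct computation gives $|Lq_B+q_{\mathcal AB}|\le C\|B\|(|x|+\beta|x|^3)$, which is $O(\sqrt\eps\|B\|)$ in $L^1(\nu)$. Since $P_s$ contracts $L^1(\nu)$, Duhamel's formula yields $\|P_sq_B-q_{e^{-s\mathcal A}B}\|_1\le C_S\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Let $\mathsf r_t:=\eps/t+\gamma\beta$. We return to \eqref{eq:abc} with $S$ fixed. By \eqref{eq:a} and Lemma \ref{lem:tail}, $|(a)|\le(Ce^{-cS}+o(1))\mathsf r_t$. Now $\nu_a(V)\le Ca^2$, so \eqref{eq:drift} and \eqref{eq:b} give $|(b)|\le o(1)(\Delta^*(t)+\mathsf r_t)$.

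In $(c)$ we use \eqref{eq:R3} and \eqref{eq:R4}, and then Lemma \ref{lem:OU} for $B=D$ and $B=\Sigma$. By \eqref{eq:s1} and \eqref{eq:s2}, the errors add up to at most $C_S(\sqrt{\gamma\beta^3}+\sqrt\eps)\mathsf r_t+C_St^{-2}=o(\mathsf r_t)$. Hence
\[
(c)=\nu(f\,q_{B_{t,S}})+o(\mathsf r_t),\qquad B_{t,S}:=\beta\int_0^Se^{-s\mathcal A}\big(\delta_{t-s}D_\star+h_{t-s}\Sigma_\star\big)ds .
\]
Uniformly in $s\le S$ we have $\beta\delta_{t-s}=(s+o(1))/(t\log t)$. Since $\varpi=0$, all the steps in $[t-S,t]$ are equivalent to $\ul\gamma$, and the mean of $h$ over a step is half its length. Moreover $\mathcal A(HD_\star H)^{-1}=2H^{-1}$ and $\mathcal AH^{-1}=2D_\star$, so that $\int_0^\infty se^{-s\mathcal A}D_\star\,ds=\mathcal A^{-2}D_\star=\frac14(HD_\star H)^{-1}$. Therefore
\[
\|B_{t,S}-B_t\|\le(Ce^{-cS}+o(1))\mathsf r_t,\qquad B_t:=\frac{(HD_\star H)^{-1}}{4t\log t}+\frac{\ul\gamma\log t}{A^2}\,\Xi .
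\]
The mollification of $f$ also changes $\nu(fq_{B_t})$ by $O(t^{-2})$. Taking the supremum over $f$, we get
\[
|\Delta(t)-\Phi(B_t)|\le(Ce^{-cS}+o(1))\,\mathsf r_t+o(1)\Delta^*(t).
\]
The iteration of Section \ref{subsec:proof} and \eqref{eq:doubling} first show that $\Delta^*(t)=O(\mathsf r_t)$. Letting $t\to\infty$ and then $S\to\infty$ gives $\Delta(t)=\Phi(B_t)+o(\mathsf r_t)$, which is (b). For (a), take $\gamma=0$ and note that $H^{1/2}(HD_\star H)^{-1}H^{1/2}$ has eigenvalues $1/\lambda_i$.
\end{proof}

\section{Necessity of the condition on the steps}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Sufficiency follows from Theorem \ref{thm:main} with $p=2$. Necessity follows from the two points below.

\medskip

$\bullet$ \emph{If $\Delta(t)\to0$, then $\gamma_n\log\Gamma_n\to0$.} Let $t=\Gamma_n$ and $t_1:=\ul{t-1}$. The laws of $\bar Y_{t_1}$ and $\bar Y_t$ are both within $o(1)$ of $\frac12\mathcal N(-1,\eps)+\frac12\mathcal N(1,\eps)$ in total variation. Start the scheme from this mixture at time $t_1$. By Doob's inequality, with probability $1-o(1)$ it stays within $1/2$ of the same minimum until time $t$, and there the recursion is linear and Gaussian. Its law at time $t$ is thus within $o(1)$ of $\frac12\mathcal N(-1,v_-)+\frac12\mathcal N(1,v_+)$, where $v_\pm\to0$ and
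\[
v_+-v_-=\sum_{N(t_1)<k\le n}\gamma_k^2\prod_{k<j\le n}(1-\gamma_j)^2\ge c\gamma_n .
\]
Comparing the two mixtures forces $v_\pm/\eps\to1$, hence $\gamma_n=o(\eps)$.

\medskip

$\bullet$ \emph{Proof of \eqref{eq:lower}.} Here $\gamma\beta\to0$, and by \eqref{eq:doubling} the steps contained in $[3t/4,t]$ lie between $c\gamma$ and $\gamma$. Fix a smooth probability density $\pi$ supported in $[5/8,3/4]$, and a smooth non-increasing function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For constants $c_1\le1\le C_1$ to be chosen, set
\[
\lambda:=c_1\min(1,\gamma\beta^2),\qquad\phi(x):=\lambda\int_{-\infty}^x\pi-C_1\gamma\beta x .
\]
Then $\gamma\beta=o(\lambda)$. For large $t$, the functions $\phi$ and $\phi'$ are bounded on $[-2,2]$ independently of $c_1$ and $C_1$.

For a step $[\Gamma_k,\Gamma_{k+1}]\subset[3t/4,t]$, let $\eps_k:=\eps(\Gamma_k)\sim\eps$ and $\beta_k:=1/\eps_k$. Define $u=u_k$ and $F_k$ by $u(0)=0$ and
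\[
u'(x):=\sqrt{\beta_k}\,e^{\beta_kV+\phi}\,\omega\big(\sqrt{\beta_k}(|x|-1)\big),\qquad F_k(x):=-\operatorname{sgn}(x)\,e^{\beta_kV+\phi}\,\omega'\big(\sqrt{\beta_k}(|x|-1)\big).
\]
Then $\eps_ku''-V'u'=\eps_k\phi'u'-F_k$ and $|F_k|\le C$. Since $\phi(x)-\phi(-x)\ge\lambda/2$ on $[1,2]$, we have $\nu_{a(\Gamma_k)}(F_k)\ge c\lambda$.

Let $\xi$ be the Gaussian increment from $x$ after a time $h\le\gamma_{k+1}$. By It\^o's formula and a Gaussian integration by parts in $Z'$,
\begin{equation}\label{eq:ito}
\E u(\bar Y_{\Gamma_{k+1}})-\E u(\bar Y_{\Gamma_k})=\int_0^{\gamma_{k+1}}\E\big[-F_k(\bar Y_{\Gamma_k+h})+(G_1+G_2)(h,\bar Y_{\Gamma_k})\big]dh,
\end{equation}
where
\begin{align*}
G_1(h,x)&:=\E\big[(V'(x+\xi)-V'(x))\,u'(x+\xi)\big]-C_1\gamma\beta\eps_k\,\E u'(x+\xi),\\
G_2(h,x)&:=\eps_k\lambda\,\E(\pi u')(x+\xi)+h\,\varsigma(x)^2\,\E u''(x+\xi).
\end{align*}
For $|x|\ge2$, the point $x+\xi$ lies in the support of $u'$ with probability at most $e^{-c\beta x^2/\gamma}$, so both terms are $t^{-\infty}$.

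Let now $|x|\le2$ and $\Theta(x):=\sqrt\beta\exp(\beta_kV(x)\one_{\{|x|\le1\}})$. The function $\log\Theta$ is $C\beta$-Lipschitz. We have $0\le u'\le C\Theta$ and $|u''|\le C\beta\Theta$ everywhere, and $u'\ge c\Theta$ on $[-1-\sqrt\eps,1+\sqrt\eps]$. Since $\gamma\beta\to0$,
\[
\E\big[|\xi|^je^{C\beta|\xi|}\big]\le C(\eps h)^{j/2}\quad(j=0,2),\qquad\PP(|\xi|\le\eps)\ge\tfrac12,\qquad\PP(|\xi|>\tfrac1{16})=t^{-\infty}.
\]
As for $R_3$, the first term of $G_1$ is at most $Ch\Theta(x)$. For $|x|\le1$ we have $\E u'(x+\xi)\ge c\Theta(x)$. So, for $C_1$ large, $G_1\le0$ on $[-1,1]$ and $G_1\le C\gamma\sqrt\beta$ on $[-2,2]$.

On $[-1,1]$ we have $u''=(\beta_kV'+\phi')u'$. Hence $u''\le-c\beta\Theta$ on $[1/8,15/16]$ and $u''\le0$ on $[15/16,1]$, while $u''\le C\beta$ on $[1,\infty)$. It follows that
\[
G_2(h,x)\le(C\eps\lambda-ch\beta)\,\Theta(x)\one_{[1/2,7/8]}(x)+C\gamma\beta+t^{-\infty}.
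\]
As $\eps\lambda\le c_1\gamma\beta$ and $\gamma_{k+1}\ge c\gamma$, the first term has a non-positive integral over $h\in[0,\gamma_{k+1}]$ when $c_1$ is small.

We now sum \eqref{eq:ito} over $k$. We have $\|u_k\|_\infty\le t^{1-\alpha}$ and, differentiating in $\beta_k$, $\|u_{k+1}-u_k\|_\infty\le(\beta_{k+1}-\beta_k)t^{1-\alpha}$, with $\sum_k(\beta_{k+1}-\beta_k)\le C$. The left-hand sides therefore add up to $O(t^{1-\alpha})$. On the right, $\E F_k(\bar Y_r)\ge c\lambda-C\Delta(r)-C/t$ for $r\in[\Gamma_k,\Gamma_{k+1}]$. Dividing by $t$, we obtain
\[
c\lambda\le C\sup_{[3t/4,t]}\Delta+C\gamma\beta+Ct^{-\alpha}.
\]
Since $\gamma\beta=o(\lambda)$, this is \eqref{eq:lower}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:poincare}}\label{app:poincare}

\begin{proof}
Note that $\int e^{-\beta V}dx=t^{o(1)}$. We first show that, for every $g\in H^1(\nu)$, there is $c_g\in\R$ such that
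\begin{equation}\label{eq:wp}
\int|g-c_g|^2e^{-\beta\widehat V}dx\le t^{o(1)}\cE(g).
\end{equation}
Fix $\eta>0$, and $R$ such that $\widehat V=V$ and $|\nabla V|\ge1$ outside $\B(0,R)$. Let $O_0$ be an open ball around $x^\star$ on which $V\le\eta$, and let $c_g$ be the Lebesgue mean of $g$ on $O_0$. For each $x$ there is a finite chain of open balls $O_0,\dots,O_k\ni x$, with consecutive balls overlapping, such that $V\le\widehat V(x)+\eta$ on all of them and $\widehat V\ge\widehat V(x)-\eta$ on $O_k$. The Poincar\'e inequalities of these balls give $\int_{O_k}|g-c_g|^2\le C_{x,\eta}\int_{\cup_iO_i}|\nabla g|^2$. Hence
\[
\int_{O_k}|g-c_g|^2e^{-\beta\widehat V}\le C_{x,\eta}\,e^{2\eta\beta}\int|\nabla g|^2e^{-\beta V}.
\]
Finitely many such $O_k$ cover $\B(0,R+1)$. For the exterior, apply \eqref{eq:hardy} to $(g-c_g)\chi_1$, where $\chi_1$ is smooth, vanishes on $\B(0,R)$ and equals $1$ outside $\B(0,R+1)$. The last term of \eqref{eq:hardy} is absorbed, since $\rho\ge1$ on the support of $\chi_1$. The term in $\nabla\chi_1$ lives on an annulus where $V=\widehat V$, and has just been bounded. As $\eta$ is arbitrary, \eqref{eq:wp} follows.

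The bound on the gap comes from \eqref{eq:wp} and $e^{-\beta V}\le e^{\beta E_1}e^{-\beta\widehat V}$. For centred bounded $\psi$, the Cauchy-Schwarz inequality and \eqref{eq:wp} give $|\nu(\psi g)|\le t^{o(1)}\|\psi\|_*\cE(g)^{1/2}$, that is, $\|(-L)^{-1/2}\psi\|_2\le t^{o(1)}\|\psi\|_*$. The operator $L^2P_s$ has norm at most $s^{-2}$ in $L^2(\nu)$. So for centred $\psi'$ with $|\psi'|\le2$,
\[
|\nu(\psi'LP_s\psi)|\le s^{-2}\|(-L)^{-1/2}\psi'\|_2\|(-L)^{-1/2}\psi\|_2\le t^{o(1)}s^{-2}\|1\|_*\|\psi\|_* .
\]
We conclude by taking for $\psi'$ the sign of $LP_s\psi$ minus its mean.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conf}}\label{app:conf}

\begin{proof}
Let $U(x):=1+|x|^2$. Consider a step of length $h\le\gamma$ after time $3t/4$, from a point $x\in\R^d$, with increment $\xi$. Let $\Omega:=\{h|\zeta(x)|\le\eps(1+|x|)\}$. We have $U(x+\xi)^\beta\le U(x)^\beta e^X$, where $X:=\beta(2\langle x,\xi\rangle+|\xi|^2)/U(x)$. By \eqref{H:dis},
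\[
\E X\le\beta h\big(-\tfrac32\alpha_0+C/U(x)+Ch\big).
\]
The Gaussian part of $\xi$ is centred and independent of $\Omega$, and $\one_{\Omega^c}\le\beta h|\zeta(x)|/(1+|x|)$. Hence $\E[X\one_{\Omega^c}]\ge-C\beta^2h^2$. On $\Omega$ we have $|X|\le C(1+\sqrt{\beta h}|Z|+h|Z|^2)$, so that
\[
\E[X^2e^{|X|}\one_\Omega]\le C(\E X^4)^{1/2}\le C\beta^2h^2+C\beta h/U(x).
\]
Using $e^X\le1+X+X^2e^{|X|}$ and $\beta\gamma\to0$, we find a constant $C_2$, independent of $M$, such that
\begin{equation}\label{eq:lyap}
\E[U(x+\xi)^\beta\one_\Omega]\le U(x)^\beta\big(1+\beta h(-\alpha_0+C/U(x))\big)\le(1-h)U(x)^\beta+hC_2^\beta .
\end{equation}
At every step of the scheme we also have $\E U(x+\xi)\le(1-\alpha_0h+Ch^2)U(x)+Ch$, so $\sup_n\E U(\bar Y_{\Gamma_n})\le CU(x_0)\le Ct^4$. Let $t'$ be the first grid time after $3t/4$. By Markov's inequality and \eqref{eq:tail}, with probability $1-O(t^{-4})$ we have $U(\bar Y_{t'})\le t^8$ and $\Omega$ occurs at all the steps in $[t',t]$.

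Let $\mathcal M_n$ be $U(\bar Y_{\Gamma_n})^\beta$ multiplied by the indicator that these conditions hold up to $\Gamma_n$. By \eqref{eq:lyap}, $\E\mathcal M_{N(t_0)}\le t^{8\beta}e^{-(t_0-t')}+C_2^\beta\le2C_2^\beta$, and $\mathcal M_n+(t-\Gamma_n)C_2^\beta$ is a non-negative supermartingale for $t_0\le\Gamma_n\le t$. The maximal inequality gives
\[
\PP(\vartheta\le t)\le Ct^{-4}+(t+2)\big(C_2/(1+M^2)\big)^\beta,
\]
which is at most $Ct^{-3}$ for large $M$. For $Y$, the generator at times in $[3t/4,t]$ maps $U^\beta$ to a function bounded above by $-U^\beta+C_2^\beta$, and the same argument applies in continuous time.
\end{proof}

\begin{thebibliography}{TVKW15}
\bibitem[Aro68]{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem[BG89]{BG} L. Boccardo and T. Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.}, 87, 1989.
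\bibitem[BP21]{BP1} P. Bras and G. Pag\`es. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669.
\bibitem[BP22]{BP2} P. Bras and G. Pag\`es. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise II: Total Variation. arXiv:2205.15039.
\bibitem[CHS87]{CHS} T.-S. Chiang, C.-R. Hwang and S.-J. Sheu. Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.}, 25, 1987.
\bibitem[GM91]{GM} S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.}, 29, 1991.
\bibitem[HKS89]{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83, 1989.
\bibitem[Lie96]{Lieberman} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
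\bibitem[Mic92]{Miclo} L. Miclo. Recuit simul\'e sur $\R^n$. \'Etude de l'\'evolution de l'\'energie libre. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 28, 1992.
\bibitem[O'C93]{OC} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65, 1993.
\bibitem[Pel98]{Pelletier} M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Ann. Appl. Probab.}, 8, 1998.
\bibitem[PP20]{PP} G. Pag\`es and F. Panloup. Unadjusted Langevin algorithm with multiplicative noise: Total variation and Wasserstein bounds. arXiv:2012.14310.
\bibitem[TT90]{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.
\bibitem[TVKW14]{TKW} E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
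\bibitem[TZ21]{TZ} W. Tang and X. Y. Zhou. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring--Kramers law. arXiv:2102.02339.
\bibitem[VZT16]{VZT} S. J. Vollmer, K. C. Zygalakis and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[WZ26]{WZ} Y. Wang and L. Zhu. Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing. arXiv:2609.28611.
\end{thebibliography}

\end{document}
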